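# Nearly tight bounds for monotone algorithms for the min-sum controllable risk path problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The min-sum controllable risk path problem is considered on a directed acyclic graph with $n$ nodes and $m$ arcs, $n\le m\le n^2$, whose concave risk functions all decrease from $k_1$ to $k_2$. Running times $O(mn^2)$, and $O(mn)$ if $k_1k_2=0$, have been reported for it. We prove that neither can be improved polynomially by a monotone algorithm, that is, by a fixed sequence of arbitrary nondecreasing operations with at most three arguments each. Let $H$ be the height of the ratio $k_1:k_2$, with $H=\infty$ for an irrational ratio. For linear risk functions, the worst-case number of steps that a randomized monotone algorithm needs to compare the optimal risk with a threshold is $mn\min\{n,H\}$, up to a factor $2^{O(\sqrt{\log n})}$. This holds for every density and every value range, and uses no complexity hypothesis. The restriction to monotone algorithms is necessary: on dense graphs with a polynomially bounded budget, fast $(\min,+)$ matrix multiplication beats the bound.

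**KEYWORDS** controllable data, dynamic programming, lower bound, monotone real circuit, risk, shortest path

## 1 | INTRODUCTION

Resource-constrained path problems are usually solved by dynamic programming. We ask how far this approach, understood broadly, can be accelerated for a problem of Gurevsky et al. [10].

Let $G=(V,E)$ be a directed acyclic graph with at most $n$ nodes and at most $m$ arcs, $n\le m\le n^2$, and with two distinct specified nodes $a$ and $b$. Each arc $e$ has integer bounds $0\le c_e<d_e$ and a concave nonincreasing *risk function* $f_e$ with $f_e(c_e)=k_1$ and $f_e(d_e)=k_2$. The real numbers $k_1>k_2$ are common to all arcs. An integer budget $B$ is given.

**Problem MIN-RISK-PATH.** Find an $a$–$b$ path $S$ and integers $x_e\in[c_e,d_e]$, $e\in S$, that minimize $\sum_{e\in S}f_e(x_e)$ subject to $\sum_{e\in S}x_e\le B$.

Chen et al. [4] solved the linear case with $k_1=1$, $k_2=0$ in $O(mn^3)$ time. Gurevsky et al. [10] give the bound $O(mn^2)$ in general and $O(mn)$ if $k_1k_2=0$, and they suggest looking for faster algorithms. Our lower bound concerns the following decision version of the linear case.

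**Problem RISK-THRESHOLD.** The graph and the numbers $k_1,k_2,B,C$ are fixed. The input consists of the pairs $(c_e,d_e)$, and
$$f_e(x)=k_2+(k_1-k_2)\frac{d_e-x}{d_e-c_e}.$$
Is there a feasible solution of total risk at most $C$?

A *monotone algorithm* is a sequence of steps, each of which computes a *label* in $\mathbb R\cup\{\pm\infty\}$ as a nondecreasing function of at most three arguments. An argument is either an earlier label or the pair $(c_e,d_e)$ of one arc, with pairs ordered componentwise. The answer is "yes" if and only if the last label is nonpositive. The sequence and its functions may depend in any way on the fixed data, but not on the input. A *randomized* monotone algorithm with $N$ steps draws at random a sequence of at most $N$ steps, and is correct on each input with probability at least $2/3$.

This is the model of monotone real circuits (Pudlák [16], Haken and Cook [11]). It allows minima, maxima, sums, rounding and arbitrary nonlinear monotone operations at unit cost. It contains the recursion of Joksch [12]. It also contains the whole computation of the optimal risk by the procedure **Enum** of [10]. Indeed, apart from minima and sums, that procedure only uses
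$$\psi_e(y)=\begin{cases}f_e(\min\{d_e,B-y\}),& y\le B-c_e,\\ +\infty,&\text{otherwise,}\end{cases}\tag{1}$$
which for linear $f_e$ is nondecreasing in $y$, $c_e$ and $d_e$. The model excludes subtraction of labels and branching on their values.

Define the *height* $H=\max\{|h_1|,|h_2|\}$ if $(k_1,k_2)$ is proportional to a pair $(h_1,h_2)$ of coprime integers, and $H=\infty$ otherwise. Put
$$h=\min\{n,H\}.$$
We prove that randomized monotone algorithms need $mnh\,2^{-O(\sqrt{\log n})}$ steps in the worst case (Theorem 3), and that $O(mnh\log^2n)$ steps suffice (Theorem 4). Thus their complexity is decided by the arithmetic of the common value range. It is about $mn$ for the ranges $[0,1]$ and $[1,2]$, and about $mn^2$ for $[1,\sqrt2]$.

The closest earlier result is due to Kociumaka and Polak [14]. They showed that $O(mn)$ is essentially optimal for shortest paths with a bounded number of arcs, which corresponds to our case $k_2=0$. Their bounds assume the APSP or the $(\min,+)$-convolution hypothesis, and both hypotheses have since been refuted by Alman and Vassilevska Williams [2]. The bounds of Abboud et al. [1] for bicriteria paths are conditional too, and use an unbounded number of distinct values in both criteria. Unconditional bounds for path problems are known for path-comparison algorithms (Guérin and Orda [9]) and for circuits with only the operations $\min$ and $+$ (see Jukna [13]). We know of no earlier bound close to $mn^2$ for two risk values.

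We borrow from [14] the use of long chains as counters, with weights that compensate for their length. The circuit argument follows the approximation method of Razborov [17] and Alon and Boppana [3]. Its negative inputs combine the random sum-free sets of Erdős [5] with a threshold over many coordinates, as in the niveau sets of Ruzsa [18].

Section 2 reduces a Boolean path problem to RISK-THRESHOLD. Section 3 gives a general lower bound for monotone circuits, and Section 4 constructs graphs to which it applies. Section 5 contains the upper bounds. The last section lists consequences and open questions.

## 2 | REDUCTION FROM A PATH PROBLEM WITH SWITCHES

Let every arc be colored red or blue. The *level* of a path with $i$ red and $j$ blue arcs is $ik_1+jk_2$. The *major* color is red if $|k_1|\ge|k_2|$ and blue otherwise. The other color is *minor*. The *count vector* $(Y,Z)$ of a path lists its numbers of major and minor arcs.

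Fix a colored graph in which every $a$–$b$ path has fewer than $H$ minor arcs. Fix also a set $X$ of arcs, called *switches*, and the count vector $\tau$ of some $a$–$b$ path $S_0$.

**Problem OPEN-PATH.** The input is a set $R\subseteq X$ of *open* switches, the other switches being *closed*. Is there an $a$–$b$ path with count vector $\tau$ and no closed switch?

**Theorem 1.** *There exist $B=O(n^3)$, $C$ and pairs $(c_e,d_e)$ for which RISK-THRESHOLD has the same answer as OPEN-PATH. The only dependence of these data on $R$ is that closing a switch increases both of its bounds by $n$.*

*Proof.* We first observe that $a$–$b$ paths of equal level have equal count vectors. This is clear if $H=\infty$. Otherwise the difference of the count vectors satisfies $H\Delta Y+H'\Delta Z=0$ with $H'$ coprime to $H$. Then $H$ divides $\Delta Z$, and $|\Delta Z|<H$ gives $\Delta Z=\Delta Y=0$.

Next, there are integers $p_1,p_2\in[-2n,2n]$ such that $ip_1+jp_2$ and $ik_1+jk_2$ have the same sign for all integers $|i|,|j|\le n$ (compare Frank and Tardos [7]). Indeed, the lines $ix+jy=0$ divide the punctured plane into rays and open sectors. Each ray contains an integer point of $[-n,n]^2$, and each sector contains the sum of two such points. Take the point belonging to the ray or sector of $(k_1,k_2)$.

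Let $p(e)=p_1$ for red arcs and $p(e)=p_2$ for blue arcs. Number the nodes in topological order. For $e=(u,v)$ put $\ell(e)=(2n+1)(v-u)-p(e)$, and add 1 if $e$ is a closed switch. Then $\ell(e)\ge1$. Extend $p$ and $\ell$ additively to paths. Let $C$ be the level of $S_0$, and let $\ell^*=(2n+1)(b-a)-p(S_0)$. For every $a$–$b$ path $S$,
$$\ell(S)-\ell^*=p(S_0)-p(S)+(\text{number of closed switches of }S).$$
If $S$ has level at most $C$, then $p(S)\le p(S_0)$, with equality exactly at level $C$. Hence
$$S\text{ has level}\le C\text{ and }\ell(S)\le\ell^*\iff S\text{ has count vector }\tau\text{ and no closed switch.}\tag{2}$$

Set $B=n\ell^*$. Choose an integer $\Gamma\ge1$ so large that no $a$–$b$ path has its level in $(C,\,C+(k_1-k_2)B/\Gamma]$. Define
$$(c_e,d_e)=\begin{cases}(n\ell(e),\ n\ell(e)+\Gamma),&e\text{ red},\\ (n\ell(e)-1,\ n\ell(e)),&e\text{ blue}.\end{cases}$$
A path satisfying (2), with $x_e=n\ell(e)$, is a feasible solution of risk $C$.

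Conversely, let $(S,x)$ be feasible with risk at most $C$. The path has at most $n-1$ arcs, so $n\ell(S)-(n-1)\le B$ and therefore $\ell(S)\le\ell^*$. The risk of $(S,x)$ is at least the level of $S$ minus $(k_1-k_2)B/\Gamma$. By the choice of $\Gamma$, that level is at most $C$, and (2) applies. ∎

By a *monotone circuit* on $X$ we mean a sequence of gates, each a nondecreasing function of at most three earlier gates or indicators $[x\in R]$, $x\in X$. It accepts $R$ if its last gate is nonnegative. Restrict a monotone algorithm to the inputs of Theorem 1 and change the signs of all labels. This gives the following.

**Corollary 1.** *A randomized monotone algorithm with $N$ steps for RISK-THRESHOLD, with $B$ and $C$ as in Theorem 1, yields a randomized monotone circuit with $N$ gates for OPEN-PATH.*

## 3 | A LOWER BOUND FOR MONOTONE CIRCUITS

Let $t\in\{1,2\}$, and let a set $X$, $|X|\le n^3$, be partitioned into *classes* $X_1,\dots,X_{3t}$. Each element $x$ carries an integer vector $\chi(x)$, and an integer vector $\sigma$ of the same dimension is given. A *transversal* $P$ contains one element $P_i$ of each class $X_i$. It is *balanced* if $\sum_i\chi(P_i)=\sigma$. Let $\mathcal P$ be a nonempty family of balanced transversals, and let $0<T\le n^4$.

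**Assumption 1.**

(a) If $P,P'\in\mathcal P$, $1\le|I|\le t$ and $P_i\ne P'_i$ for all $i\in I$, then the vectors $\chi(P_i)-\chi(P'_i)$, $i\in I$, are linearly independent.

(b) Any $t+1$ distinct elements lie together in at most $|\mathcal P|/T$ members of $\mathcal P$.

(c) Any element lies in at most $|\mathcal P|\,n^{-1/3}$ members of $\mathcal P$.

**Theorem 2.** *Let Assumption 1 hold and let $n$ be sufficiently large. Suppose that a randomized monotone circuit accepts each member of $\mathcal P$, and rejects each set containing no balanced transversal, with probability at least $2/3$. Then it has at least $T\,2^{-O(\sqrt{\log n})}$ gates.*

The proof needs a random negative input and a way to approximate gates. Put
$$r=\left\lceil\sqrt{20\log_2 n}\,\right\rceil,\qquad s=2^{60r}.$$

Consider $6r$ independent *rounds*. In a round, choose a vector $\theta$ with independent uniform coordinates in $\mathbb T=\mathbb R/\mathbb Z$. Choose $\alpha_1,\dots,\alpha_{3t}\in\mathbb T$ uniformly subject to $\sum_i\alpha_i=1/2-\theta\cdot\sigma$. The *phase* of $x\in X_i$ is $\theta\cdot\chi(x)+\alpha_i$. The element is *good* in this round if its phase is at distance less than $1/12$ from 0, and *bad* otherwise. Let $U$ be the set of elements that are bad in fewer than $r$ rounds.

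A *term* is a subset of size at most $t$ of a member of $\mathcal P$. Its *type* is the set of indices of the classes that it meets. There are at most $n^6$ terms, including the empty one.

**Lemma 1.** *The set $U$ contains no balanced transversal. For any $s$ pairwise disjoint terms of the same nonempty type, the probability that $U$ contains none of them is at most $n^{-20}$.*

*Proof.* The phases of a balanced transversal sum to $1/2$, so one of its at most six elements is bad in each round. Hence some element is bad in at least $r$ rounds and lies outside $U$.

Let $A$ and $A'$ be two of the given terms, of type $I$, and consider one round. Given $\theta$, the numbers $\alpha_i$, $i\in I$, are independent and uniform, because $|I|<3t$. So the phase vector of $A$ is uniform on $\mathbb T^I$ and independent of $\theta$. The phase vector of $A'$ differs from it by $(\theta\cdot(\chi(A'_i)-\chi(A_i)))_{i\in I}$. By (a), this is a surjective continuous homomorphism applied to $\theta$, so it is uniform on $\mathbb T^I$. The two phase vectors are therefore independent. Call a term good if all its elements are good. We have shown that the given terms are good pairwise independently, each with probability $6^{-|I|}\ge1/36$.

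Start with all $s$ terms and process the rounds in order. If at least $1/72$ of the current terms are good, keep only the good ones. Otherwise keep all of them, and say that the round *fails*. The number $s'$ of current terms always satisfies $s'\ge s/72^{6r}\ge2^{22r}$. By Chebyshev's inequality, a round fails with probability at most $144/s'$, conditionally on the earlier rounds. The probability of at least $r$ failures is thus at most
$$\binom{6r}{r}\bigl(144\cdot2^{-22r}\bigr)^r\le\bigl(2^{14-22r}\bigr)^r\le2^{-r^2}\le n^{-20}.$$
A term that remains at the end is good in every round that did not fail. If there were fewer than $r$ failures, it is contained in $U$. ∎

**Lemma 2.** *For every nondecreasing $F:2^X\to\mathbb R\cup\{\pm\infty\}$ there is a nondecreasing $\tilde F$ such that*

*(i) $\tilde F$ depends on at most $84s^2$ elements;*

*(ii) $\tilde F(A)\ge F(A)$ for every term $A$;*

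*(iii) $\Pr[\tilde F(U)>F(U)]\le n^{-8}$.*

*Proof.* Start with $\tilde F(R)=\max\{F(A)\mid A\subseteq R,\ A\text{ a term}\}$. Then $\tilde F\le F$, with equality on terms, and
$$\tilde F(R)=\max\{\tilde F(A)\mid A\subseteq R,\ A\text{ a term}\}\quad\text{for all }R.\tag{3}$$
Call a term *critical* if the current $\tilde F$ is larger on it than on each of its proper subsets.

Suppose that $s$ distinct critical terms $A^1,\dots,A^s$ of one type form a *sunflower*, that is, all their pairwise intersections equal one set $K$. Then $K$ is a term and a proper subset of each $A^j$, so $\mu=\min_j\tilde F(A^j)>\tilde F(K)$. Replace $\tilde F(R)$ by $\max\{\tilde F(R),\mu\}$ for all $R\supseteq K$. This preserves (3), monotonicity and (ii). Repeat the operation while possible.

Each operation strictly increases the value at some term. All values belong to $\{F(A)\mid A\text{ a term}\}$, so there are at most $n^{12}$ operations. An operation changes $\tilde F(U)$ only if $U$ contains $K$ and no $A^j$. In that case $U$ contains none of the pairwise disjoint terms $A^j\setminus K$, which have a common nonempty type. Lemma 1 and the union bound give (iii).

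An inclusion-minimal maximizer in (3) is critical, so $\tilde F$ depends only on the elements of critical terms. By the lemma of Erdős and Rado [6], any family of more than $j!(s-1)^j$ sets of size $j$ contains a sunflower of $s$ sets. At the end, each of the at most 21 nonempty types therefore has at most $2s^2$ critical terms. This proves (i). ∎

*Proof of Theorem 2.* Let the circuit have $N$ gates. We may assume $N\le T$. Let $P$ be uniform in $\mathcal P$. With probability at least $1/3$, the circuit accepts $P$ and rejects $U$. Fix its random choices so that its last gate $o$ satisfies $\Pr[o(P)>o(U)]\ge1/3$.

We assign to each gate $g$, in order, an approximation $g^*$. An indicator is its own approximation. For $g=\varphi(g_1,g_2,g_3)$, put $F_g=\varphi(g_1^*,g_2^*,g_3^*)$ and $g^*=\tilde F_g$, and proceed likewise for fewer arguments. By (i), $F_g$ depends only on a set $J_g$ of at most $252s^2$ elements. Consider three events.

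1. $|P\cap J_g|\le t$ for all $g$. Then $P\cap J_g$ is a term, and (ii) gives $g^*(P)\ge F_g(P\cap J_g)=F_g(P)$. By induction, $g^*(P)\ge g(P)$ for all $g$.
2. $g^*(U)\le F_g(U)$ for all $g$. Then, by induction, $g^*(U)\le g(U)$ for all $g$.
3. $P$ contains no element on which $o^*$ depends. Then $o^*(P)=o^*(\emptyset)\le o^*(U)$.

If all three occur, then $o(P)\le o(U)$. Bounding the probabilities of their complements by (b), (iii) and (c), respectively, we obtain
$$\frac13\le\frac{N(252s^2)^3}{T}+Nn^{-8}+84s^2n^{-1/3}.$$
Since $N\le n^4$ and $s=2^{O(\sqrt{\log n})}$, the last two summands tend to zero. Hence $N=\Omega(T/s^6)$. ∎

## 4 | HARD GRAPHS

We now prove the main result.

**Theorem 3.** *For all sufficiently large $n$, all $m$ with $n\le m\le n^2$ and all $k_1>k_2$, there exist a simple directed acyclic graph with at most $n$ nodes and $m$ arcs, a budget $B=O(n^3)$ and a threshold $C$ such that every randomized monotone algorithm for RISK-THRESHOLD has at least*
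$$mn\min\{n,H\}\cdot2^{-O(\sqrt{\log n})}$$
*steps. All implied constants are absolute.*

It suffices to construct graphs with at most $\gamma n$ nodes and $\gamma m$ arcs for an absolute constant $\gamma$. The construction can then be applied to $n'=\lfloor n/\gamma\rfloor$ and $m'=\min\{\lfloor m/\gamma\rfloor,n'^2\}$, which loses a constant factor.

Put $q=\lceil h/100\rceil$, so that $q\le n$ and $100(q-1)<H$. Write $[w]=\{0,\dots,w-1\}$. In each of two cases we construct an instance of OPEN-PATH, together with classes, $\chi$, $\sigma$ and $\mathcal P$, such that:

- the switches of every $a$–$b$ path with count vector $\tau$ form a balanced transversal;
- every member of $\mathcal P$ is the set of switches of such a path;
- Assumption 1 holds with $T=mnq/1600$.

Theorem 3 then follows from Corollary 1 and Theorem 2. Below, all switches have the major color. A *chain* is a directed path whose nodes are new, except where it is attached.

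### 4.1 | The case $m\ge nq$

Let $t=1$, $w=\lfloor m/(nq)\rfloor$ and $L=\lfloor n/w\rfloor$. Since $1\le w\le n/q$, we have $L\ge q$.

Create *hubs* $(i,\beta)$ for $i=0,1,2,3$ and $\beta\in[w]$. For $i\in\{0,3\}$ and $\beta<w-1$, join $(i,\beta)$ to $(i,\beta+1)$ by a chain of $6L$ major arcs. Set $a=(0,0)$ and $b=(3,w-1)$. Attach an outgoing chain of $2(L-1)$ major arcs to each hub with $i\le2$. Attach an incoming chain of $2(q-1)$ minor arcs to each hub with $i\ge1$.

For $i=1,2,3$, the class $X_i$ has one switch for each $\beta,\beta'\in[w]$, $y\in[2L-1]$ and $z\in[2q-1]$. It starts $y$ arcs after the hub $(i-1,\beta)$ on the attached outgoing chain. It ends $z$ arcs before the hub $(i,\beta')$ on the attached incoming chain. The graph has $O(wL)=O(n)$ nodes and $O(w^2Lq)=O(m)$ arcs.

An $a$–$b$ path is described by hub indices $\beta_0,\dots,\beta_3$ and pairs $(y_i,z_i)$, $i=1,2,3$. Its count vector is
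$$Y=3+6L(\beta_0+w-1-\beta_3)+\sum_iy_i,\qquad Z=\sum_iz_i\le6(q-1)<H.$$
Take $\tau=(3+6L(w-1)+2(L-1),\,2(q-1))$. Since $0\le\sum_iy_i<6L$, the count vector equals $\tau$ exactly when
$$\beta_0=\beta_3,\qquad\sum_iy_i=2(L-1),\qquad\sum_iz_i=2(q-1).\tag{4}$$

Let $\mathbf e_{i,\beta}$ be the unit vectors of $\mathbb Z^{3w}$, with $i$ read modulo 3. Give the switch above the vector
$$\chi=(y,\ z,\ \mathbf e_{i,\beta'}-\mathbf e_{i-1,\beta}),$$
and put $\sigma=(2(L-1),2(q-1),0)$. Paths satisfying (4) give balanced transversals. Let $\mathcal P$ consist of those with $y_1,y_2\in[L]$ and $z_1,z_2\in[q]$. Each such choice, together with any $\beta_0,\beta_1,\beta_2$, extends uniquely to a path satisfying (4). So
$$|\mathcal P|=w^3L^2q^2\ge wn^2q^2/4\ge mnq/8.$$

The map $\chi$ is injective on each class, which is (a). Two switches of different classes determine $\beta_0,\beta_1,\beta_2$ and two of the pairs $(y_i,z_i)$. By (4) they lie in at most one member of $\mathcal P$, which gives (b). One switch lies in at most $wLq$ members, a fraction $1/(w^2Lq)\le2/n$. This gives (c).

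### 4.2 | The case $m<nq$

The bound now exceeds $m^2$, so it cannot be obtained by counting pairs of switches. We take $t=2$. Put
$$w=\lfloor\sqrt{n/q}\rfloor,\qquad M=wq,\qquad D=\lfloor m/M\rfloor.$$
Then $\sqrt{nq}/2\le M\le\sqrt{nq}\le n$ and $1\le D\le4M$. Let $\omega=14(w-1,q-1)$, and let $Q$ be the set of integer points $\zeta=(y,z)$ with $0\le\zeta\le\omega$. Thus $|Q|\le196M$.

For $i=1,\dots,6$, build a rooted tree, the $i$th *comb*. Its spine starts at the root and has $14(w-1)$ segments, each of $300q+90000qwi$ major arcs. A tooth starts at the root and at the end of each segment. A tooth has $14(q-1)$ pieces, each of $i$ major arcs and one minor arc. Mark with $\zeta=(y,z)$ the node reached after $y$ segments and $z$ pieces. A comb has $O(qw^2)=O(n)$ nodes.

Take nodes $a=v_0,v_1,v_2,v_3=b$. For $j=1,2,3$, root comb $2j-1$ at $v_{j-1}$ and direct it away from the root. Root comb $2j$ at $v_j$ and direct it towards the root. Add *middle nodes* $(j,\lambda)$, $\lambda\in[D]$. The class $X_{2j-1}$ consists of all arcs from marked nodes of comb $2j-1$ to these middle nodes. The class $X_{2j}$ consists of all arcs from these middle nodes to marked nodes of comb $2j$. We call the indices $2j-1$ and $2j$ *partners*. The graph has $O(n)$ nodes and $O(n+MD)=O(m)$ arcs.

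An $a$–$b$ path is described by marks $\zeta_1,\dots,\zeta_6$ and indices $\lambda_1,\lambda_2,\lambda_3$. Its count vector is
$$Y=6+\sum_i iz_i+300q\Bigl(\sum_iy_i+300w\sum_i iy_i\Bigr),\qquad Z=\sum_iz_i\le84(q-1)<H.$$
We have $\sum_iiz_i<300q$ and $\sum_iy_i<300w$, so the count vector determines all four sums. Let $\tau$ be the count vector corresponding to
$$\sum_i\zeta_i=\omega,\qquad\sum_ii\zeta_i=5\omega.\tag{5}$$
Any four marks determine the other two through (5). Moreover, any $\zeta_1,\dots,\zeta_4\in[w]\times[q]$ extend to a solution in $Q^6$, namely by
$$\zeta_5=\omega-\sum_{i\le4}(6-i)\zeta_i,\qquad\zeta_6=\sum_{i\le4}(5-i)\zeta_i.$$
Hence (5) has at least $M^4$ solutions in $Q^6$.

Let $\mathbf e_{j,\lambda}$ be the unit vectors of $\mathbb Z^{3D}$. Give the switch of class $i$ with mark $\zeta$ and middle node $(j,\lambda)$ the vector
$$\chi=(\zeta,\ i\zeta,\ (-1)^i\mathbf e_{j,\lambda}),$$
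and put $\sigma=(\omega,5\omega,0)$. Paths satisfying (5) give balanced transversals. Fix a bijection $\nu:Q\to[\,|Q|\,]$. Let $\mathcal P$ consist of the switch sets of the paths that satisfy (5) and
$$\lambda_j\equiv\nu(\zeta_{2j-1})+\nu(\zeta_{2j})\pmod D,\qquad j=1,2,3.\tag{6}$$
Then $|\mathcal P|\ge M^4$. It remains to check Assumption 1.

*Condition (a).* The map $\chi$ is injective on each class, which settles $|I|=1$. Let $P,P'\in\mathcal P$ differ in the classes $i\ne i'$, and let $\delta,\delta'$ be the differences of their marks in these classes. Suppose that the difference of the vectors $\chi$ in class $i$ is $\mu$ times that in class $i'$. Both differences are nonzero, so $\mu\ne0$. From $\delta=\mu\delta'$ and $i\delta=\mu i'\delta'$ we obtain $\delta=\delta'=0$. The last blocks of the two differences are then nonzero and proportional, so $i$ and $i'$ are partners. But now (6) shows that $P$ and $P'$ use the same middle node there. Thus $P_i=P'_i$, a contradiction.

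*Condition (b).* Among three distinct classes, there is one whose partner is not among them. By (6), a switch of that class leaves at most $\lceil|Q|/D\rceil\le200M/D$ possible marks in the partner class. Four marks determine at most one member of $\mathcal P$. The fraction of members containing three given switches is therefore at most
$$\frac{200}{DM^3}\le\frac{400}{mM^2}\le\frac{1600}{mnq}.$$

*Condition (c).* One switch lies in at most $|Q|^3$ members, a fraction $O(1/M)=O(n^{-1/2})$.

This completes the proof of Theorem 3. ∎

## 5 | UPPER BOUNDS

In this section the risk functions are arbitrary concave functions as in MIN-RISK-PATH. Arithmetic operations and evaluations of $f_e$ take unit time. We use Theorem 1 of [10]: a feasible instance has an optimal solution in which $x_e\in\{c_e,d_e\}$ for all arcs but one *exceptional* arc.

**Comment 1.** The recursion in [10, Section 3.3] is formulated for a prescribed exceptional arc, and repeating it for every arc costs a further factor $m$. We therefore do not rely on the running time stated there. The procedure below treats all arcs together, using the node sampling idea of Ullman and Yannakakis [19].

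Call a path with resource amounts *pure* if every $x_e$ is $c_e$ or $d_e$. Its risk belongs to
$$\Lambda=\{ik_1+jk_2\mid i,j\in\mathbb Z_{\ge0},\ i+j<n\}.$$
Let $\kappa=\max\{|k_1|,|k_2|\}$. For $L\ge1$, an interval of length $L\kappa$ contains $O(Lh)$ points of $\Lambda$. Indeed, if $H\le n$, then all points are multiples of $\kappa/H$. In any case, each of the $n$ choices of the minor count leaves at most $L+1$ choices of the major count. In particular, $|\Lambda|=O(nh)$. The set $\Lambda$ can be sorted, and its shifts by $k_1$ and $k_2$ indexed, in $O(n^2\log n)$ time.

We use tables $\Phi(u,v,\rho)$. A finite entry is always the total resource of some pure $a$–$u$ path and some pure $v$–$b$ path whose risks sum to $\rho$. Entries that are not stored are $+\infty$.

A *forward sweep* for a node $v$ and a set $W\subseteq\Lambda$ scans the arcs $e=(u',u)$ in topological order of their tails. For each $\rho\in W$ it sets
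$$\Phi(u,v,\rho):=\min\{\Phi(u,v,\rho),\ \Phi(u',v,\rho-k_1)+c_e,\ \Phi(u',v,\rho-k_2)+d_e\}.$$
A *backward sweep* for a node $u$ symmetrically extends the second path at its beginning. A sweep takes $O(m|W|)$ time.

**Procedure Zoom.**

**Step 1.** For every $\rho\in\Lambda$, find by one sweep the least resource of a pure $a$–$b$ path of risk $\rho$. If all these values exceed $B$, the instance is infeasible. Otherwise, let $C$ be the least risk of a feasible pure solution.

**Step 2.** Order the nodes uniformly at random, with $a$ and $b$ first. Let $J=\lceil\log_2n\rceil$. For $j=0,\dots,J$, let $V_j$ consist of the first $2+\lceil10n\ln n/2^j\rceil$ nodes, or of all nodes if there are fewer. Put
$$W_j=\{\rho\in\Lambda\mid|\rho-C|\le(2^{j+1}+1)\kappa\}.$$

**Step 3.** Start with the single entry $\Phi(a,b,0)=0$. For $j=J,\dots,1$, run the forward sweeps for all $v\in V_j$ and then the backward sweeps for all $u\in V_{j-1}$, each with $W=W_j$. Pass to the next iteration the entries with $u,v\in V_{j-1}$ and $\rho\in W_{j-1}$.

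**Step 4.** Return the minimum of $C$ and of the values $\rho+\psi_e(\Phi(u,v,\rho))$ over $e=(u,v)\in E$ and $\rho\in W_0$, with $\psi_e$ as in (1). Recover the solution by backtracking.

**Theorem 4.** *Procedure Zoom solves MIN-RISK-PATH in $O(mnh\log^2n)$ time with probability at least $1-1/n$. Furthermore, RISK-THRESHOLD has a randomized monotone algorithm with $O(mnh\log^2n)$ steps.*

*Proof.* We have $|W_j|=O(2^jh)$, and hence
$$(|V_j|+|V_{j-1}|)\,|W_j|=O(nh\log n).\tag{7}$$
This gives the running time. The graph is acyclic, so every finite value in Step 4 is the risk of a feasible solution.

Fix an optimal solution with exceptional arc $e=(u,v)$, and let $\rho$ be the total risk of its other arcs. The optimum is at most $C$, so $\rho+k_2\le C$. Lowering $x_e$ to $c_e$ gives a feasible pure solution, so $C\le\rho+k_1$. Therefore $|\rho-C|\le\kappa$.

Put $u_J=a$ and $v_J=b$. For $j<J$, let $u_j$ be the last node of $V_j$ on the part of the path from $a$ to $u$. Let $v_j$ be the first node of $V_j$ on the part from $v$ to $b$. Since $V_0=V$, we have $u_0=u$ and $v_0=v$. A given set of $2^j$ nodes avoids $V_j$ with probability at most $n^{-10}$. Thus, with probability at least $1-1/n$, every $u_j$ is at most $2^j$ arcs before $u$ and every $v_j$ is at most $2^j$ arcs after $v$. Assume this.

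Let $u'$ lie between $u_j$ and $u$, and let $v'$ lie between $v$ and $v_j$. The total risk of the $a$–$u'$ and $v'$–$b$ parts of the solution differs from $\rho$ by at most $2^{j+1}\kappa$, so it belongs to $W_j$. Consequently, iteration $j$ follows the solution from the pair $(u_j,v_j)$ to $(u_{j-1},v_j)$ in a forward sweep, and on to $(u_{j-1},v_{j-1})$ in a backward sweep. By induction, the final $\Phi(u,v,\rho)$ is at most the resource that the solution spends outside $e$. Since $\psi_e$ is nondecreasing, Step 4 returns the optimum.

For RISK-THRESHOLD, compute the values of Step 1, but use the given threshold $C$ in Steps 2 and 3. The operations then do not depend on the input, and all are nondecreasing. Let the last label be the minimum of all numbers $\rho+\psi_e(\Phi(u,v,\rho))-C$ from Step 4 and all numbers $y-B$, where $y$ is a value of Step 1 for a risk at most $C$. A nonpositive label certifies the answer "yes". Conversely, let the answer be "yes". If a feasible pure solution has risk at most $C$, some $y-B$ is nonpositive. Otherwise $\rho+k_2\le C\le\rho+k_1$ holds again, and the argument above applies. ∎

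Alman and Vassilevska Williams [2, Theorem 2] compute the $(\min,+)$ product of two $n\times n$ matrices with polynomially bounded integer entries in $O(n^{2.9995})$ time. This has the following consequence.

**Corollary 2.** *If $B=n^{O(1)}$, then MIN-RISK-PATH can be solved in $O(n^{2.9995}h\log^2n)$ time with probability at least $1-1/n$.*

*Proof.* Replace all resource values above $B$, including $+\infty$, by $B+1$. Perform the forward sweeps of one iteration together. By (7), their table is a matrix with $N=O(nh\log n)$ rows $(v,\rho)$ and one column per node. Pad it so that $N\ge n$.

Split the topological order into halves and process the first half recursively. The updates along all arcs from the first half to the second are two $(\min,+)$ products, followed by shifts of the rows. The right factors are the matrices of the least $c_e$ and of the least $d_e$ between pairs of nodes. Then process the second half recursively. Blocks of at most $\sqrt n$ nodes are processed directly from these two matrices, in $O(Nn^{1.5})$ total time.

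For a block of $n'>\sqrt n$ nodes, the entries are polynomial in $n'$, and the products cost $O((N/n')\,n'^{2.9995})$. The sum over all blocks is $O(Nn^{1.9995})$. Backward sweeps and Step 1 are treated in the same way, and Step 4 takes $O(mh)$ time. ∎

For $m\ge n^{1.9996}$, this is polynomially below the bound of Theorem 3, whose instances have $B=O(n^3)$. Theorem 3 therefore does not extend to unrestricted algorithms.

## 6 | CONCLUSIONS, EXTENSIONS, AND OPEN QUESTIONS

The randomized monotone complexity of RISK-THRESHOLD has been determined up to a factor $n^{o(1)}$, for all $n\le m\le n^2$ and all value ranges. Table 1 summarizes the bounds.

**TABLE 1** Bounds for the path problem

| Value range | Stated in [10] | Randomized upper bound | Lower bound for monotone algorithms |
|---|---|---|---|
| $k_1k_2=0$ | $O(mn)$ | $O(mn\log^2n)$ | $mn^{1-o(1)}$ |
| $k_1k_2\ne0$, $H<n$ | $O(mn^2)$ | $O(mnH\log^2n)$ | $mn^{1-o(1)}H$ |
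| $H\ge n$ | $O(mn^2)$ | $O(mn^2\log^2n)$ | $mn^{2-o(1)}$ |

The lower bound carries over to three related problems.

First, the reverse problem of [10] minimizes the total resource subject to a total risk of at most $C$. Comparing its optimal value with $B$ decides RISK-THRESHOLD. Theorem 3 therefore applies to monotone computations of that value.

Second, for $k_1=1$ and $k_2=0$, all arcs in Section 4.1 are red. By (2), randomized monotone algorithms need $mn\,2^{-O(\sqrt{\log n})}$ steps to compute the length of a shortest path with a bounded number of arcs. For such algorithms, the optimality of the $O(mn)$ Bellman–Ford bound, which [14] derived from hypotheses, holds unconditionally up to a factor $n^{o(1)}$.

Third, Section 4.1 with $w=q=1$ shows that monotone real circuits need $L^{2-o(1)}$ gates to decide whether three subsets of $[2L-1]$ contain one element each with sum $2L-2$. This may be compared with the bound $\Omega(L^2/\log^6L)$ of Grinchuk and Sergeev [8], which concerns monotone Boolean circuits computing all entries of a Boolean convolution; see also Paterson [15].

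It remains open whether the factor $2^{O(\sqrt{\log n})}$ can be removed. We also do not know whether an unrestricted algorithm can solve the case $m=O(n)$, $H\ge n$ in $O(n^{3-\varepsilon})$ time for some $\varepsilon>0$.
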